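\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\xs}{\bm x^{(i)}}
\newcommand{\ys}{y^{(i)}}
\newcommand{\xb}{\bar{\bm x}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}

\title{\bf A Tangent Plane Proof that the L1 Norm Regularized\\ Quadratic Surface SVM Reduces to the Linear SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mousavi, Gao, Han and Lim that the $\ell_1$ norm regularized quadratic surface support vector machine returns the maximum margin hyperplane on linearly separable data once its penalty parameter is large enough. The proof replaces a quadratic classifier by its tangent plane at the sample mean and rescales it. It uses no vectorization, Lagrange multipliers or subdifferentials. It also yields an explicit threshold, which has the best possible constant and never exceeds the earlier explicit bound. The same steps prove the soft margin version and the vanishing of the slack variables on separable data.
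\end{abstract}

\noindent\textbf{\textit{Keywords.}} binary classification, quadratic surface support vector machines, L1 norm regularization, exact penalty

\section{Introduction}

The support vector machine (SVM) \cite{CV} classifies data by a hyperplane of maximum margin. When a curved boundary is needed, one can avoid choosing a kernel by fitting a quadratic surface in the original space. Dagher \cite{Dagher} introduced such a model, and Luo et al.\ \cite{Luo} developed its soft margin form. These models may return a curved surface even when a hyperplane separates the data.

For this reason Mousavi, Gao, Han and Lim \cite{MGHL} added an $\ell_1$ norm penalty on the Hessian of the classifier. Their main theorem \cite[Theorem 4.6]{MGHL} says that, on linearly separable data, the SVM solution solves the regularized model for every sufficiently large penalty parameter $\lambda$. They vectorize the model by Kronecker products and duplication matrices, take Lagrange multipliers of the SVM, and verify the nonsmooth Karush--Kuhn--Tucker (KKT) conditions. A second argument bounds the multipliers through a Slater point and gives an explicit value of $\lambda$. Later papers \cite{MMHG,MZG} recall the result by reference to \cite{MGHL}, and we know of no other published proof.

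The theorem is an instance of exact penalization, which goes back to Eremin and Zangwill \cite{Zangwill}; see \cite{Burke,Dolgopolik} for surveys. It can be deduced from that theory by supplying multipliers or an error bound for the constraint that the Hessian vanish. We use no theorem from that literature, but we borrow its classical strategy, found in Zangwill's work and in Clarke's penalization principle \cite{Clarke}: repair a point that violates a constraint, at a cost proportional to the violation. For the standard SVM, Lin \cite{Lin} studied the exactness of the slack penalty. Keerthi and Lin \cite{KL} used a Taylor expansion to obtain the linear SVM as a limit of Gaussian kernel machines.

Our contributions are the following.
\begin{enumerate}
\item[(1)] We identify a repair whose cost can be read off directly, namely the rescaled tangent plane at the sample mean. This proves the equivalence theorem, together with an explicit threshold, from the Cauchy--Schwarz inequality and $(1-\varepsilon)^2\geqslant 1-2\varepsilon$. The proof also shows, with no rank assumption, that above the threshold \emph{every} solution is an SVM solution.
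\item[(2)] We show that the two steps of this proof give the two companion results of \cite{MGHL}. The tangent plane gives the soft margin equivalence, and the rescaling gives the vanishing of the slack variables.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:models} recalls the models. The main result is Theorem~\ref{thm:main} in Section~\ref{sec:theory}. Section~\ref{sec:examples} gives examples showing the limits of the results. Appendix~\ref{app} recovers both quantitative conditions on $\lambda$ given in \cite{MGHL}; the proof of Theorem~\ref{thm:main} does not depend on it.

\section{Notations and Preliminaries}\label{sec:prelim}

Let $\mathbb S_n$ be the space of real symmetric $n\times n$ matrices, and put $|\W|_1=\sum_{j\leqslant k}|W_{jk}|$ for $\W\in\mathbb S_n$. For every $\bm v\in\R^n$,
\begin{equation}\label{eq:form}
\Big|\tfrac12\bm v^T\W\bm v\Big|=\Big|\tfrac12\sum_jW_{jj}v_j^2+\sum_{j<k}W_{jk}v_jv_k\Big|\leqslant\|\bm v\|_\infty^2\,|\W|_1 .
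\end{equation}
We identify $(\W,\bm b,c)\in\mathbb S_n\times\R^n\times\R$ with the quadratic function
\[
f(\bm x)=\tfrac12\bm x^T\W\bm x+\bm b^T\bm x+c,\qquad \nabla f(\bm x)=\W\bm x+\bm b .
\]

\section{Quadratic Surface Support Vector Machines}\label{sec:models}

\subsection{Training Data Set}

The data set $\mathcal D$ consists of samples $\xs\in\R^n$ with labels $\ys\in\{-1,1\}$, $i=1,\dots,m$, and both labels occur. It is \emph{quadratically separable} if some quadratic function satisfies $\ys f(\xs)>0$ for all $i$, and \emph{linearly separable} if some affine function does. Its mean and radius are
\[
\xb=\frac1m\sum_{i=1}^m\xs,\qquad R=\max_i\|\xs-\xb\|_\infty .
\]

\subsection{Linear and $\ell_1$ Norm Regularized Models}

All constraints below are imposed for $i=1,\dots,m$, and $C,\lambda,\mu$ are positive parameters. The linear models are
\begin{align}
&\min_{\bm u,d}\ \tfrac12\|\bm u\|_2^2 &&\text{s.t.}\quad \ys(\bm u^T\xs+d)\geqslant1,\tag{SVM}\label{SVM}\\
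&\min_{\bm u,d,\bm\xi}\ \tfrac12\|\bm u\|_2^2+C\sum_{i=1}^m\xi_i &&\text{s.t.}\quad \ys(\bm u^T\xs+d)\geqslant1-\xi_i,\quad\xi_i\geqslant0.\tag{SSVM}\label{SSVM}
\end{align}
With the objective
\[
q(f)=\sum_{i=1}^m\|\nabla f(\xs)\|_2^2+\lambda|\W|_1,
\]
the models of \cite{MGHL} are
\begin{align}
&\min_{f}\ q(f)&&\text{s.t.}\quad \ys f(\xs)\geqslant1,\tag{L1-QSSVM}\label{Q}\\
&\min_{f,\bm\xi}\ q(f)+\mu\sum_{i=1}^m\xi_i&&\text{s.t.}\quad \ys f(\xs)\geqslant1-\xi_i,\quad\xi_i\geqslant0.\tag{L1-SQSSVM}\label{SQ}
\end{align}

\section{Theoretical Properties of $\ell_1$ Norm Regularized QSSVMs}\label{sec:theory}

We first prove the equivalence with the linear models and then turn to the slack variables.

\subsection{Effects of $\ell_1$ Norm Regularization}

\begin{theorem}[Equivalence of SVM and L1-QSSVM]\label{thm:main}
Let $\mathcal D$ be linearly separable, let $(\bm u^*,d^*)$ solve \eqref{SVM}, and put
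\[
\lambda_0=2mR^2\|\bm u^*\|_2^2 .
\]
If $\lambda\geqslant\lambda_0$, then $(\mathbf 0,\bm u^*,d^*)$ solves \eqref{Q}. If $\lambda>\lambda_0$, then every solution of \eqref{Q} has $\W=\mathbf 0$, and its part $(\bm b,c)$ solves \eqref{SVM}.
\end{theorem}

\begin{proof}
Given a quadratic function $f$, let $\ell(\bm x)=\bm u^T\bm x+d$ be its tangent plane at $\xb$, and put $\varepsilon=R^2|\W|_1$. The slope $\bm u=\W\xb+\bm b$ is the average of the vectors $\nabla f(\xs)$, and $f(\bm x)-\ell(\bm x)=\frac12(\bm x-\xb)^T\W(\bm x-\xb)$. Hence the Cauchy--Schwarz inequality and \eqref{eq:form} give
\begin{equation}\label{eq:tangent}
q(f)\geqslant m\|\bm u\|_2^2+\lambda|\W|_1
\qquad\text{and}\qquad
|f(\xs)-\ell(\xs)|\leqslant\varepsilon\quad\text{for all } i.
\end{equation}
Now let $f$ be feasible, so that $\ys\ell(\xs)\geqslant1-\varepsilon$. If $\varepsilon<1$, then $\ell/(1-\varepsilon)$ is feasible for \eqref{SVM}, and so
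\[
\|\bm u\|_2^2\geqslant(1-\varepsilon)^2\|\bm u^*\|_2^2\geqslant(1-2\varepsilon)\|\bm u^*\|_2^2 .
\]
If $\varepsilon\geqslant1$, the bound $\|\bm u\|_2^2\geqslant(1-2\varepsilon)\|\bm u^*\|_2^2$ is trivial. Substituting it in \eqref{eq:tangent}, we get
\[
q(f)\geqslant m\|\bm u^*\|_2^2+(\lambda-\lambda_0)|\W|_1 .
\]
Both claims follow, since $(\mathbf 0,\bm u^*,d^*)$ is feasible and $q(\mathbf 0,\bm b,c)=m\|\bm b\|_2^2$.
\end{proof}

\begin{remark}
In \cite[Theorem 4.6]{MGHL} the pair $(\bm u^*,d^*)$ is assumed to satisfy the KKT conditions of \eqref{SVM}. Such a pair is optimal, so that theorem is contained in the first claim. The constant $2$ in $\lambda_0$ cannot be lowered (Example~\ref{ex:sharp}), and $\lambda_0$ is at most the explicit bound of \cite{MGHL} on every data set (Appendix~\ref{app}).
\end{remark}

In the soft margin model the slack variables absorb the error $\varepsilon$, so \eqref{eq:tangent} suffices without rescaling. The next statement is \cite[Corollary 4.6.1]{MGHL} with an explicit threshold and with the two slack penalties matched; Example~\ref{ex:soft} shows why they must be matched.

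\begin{corollary}[Equivalence of SSVM and L1-SQSSVM]\label{cor:soft}
For any data set, let $(\bm u^*,d^*,\bm\xi^*)$ solve \eqref{SSVM} with $C=\mu/(2m)$. If $\lambda\geqslant m\mu R^2$, then $(\mathbf 0,\bm u^*,d^*,\bm\xi^*)$ solves \eqref{SQ}.
\end{corollary}

\begin{proof}
Let $(f,\bm\xi)$ be feasible for \eqref{SQ}, and define $\ell,\bm u,\varepsilon$ as above. By \eqref{eq:tangent}, $\ell$ is feasible for \eqref{SSVM} with slacks $\xi_i+\varepsilon$. Since $\lambda|\W|_1\geqslant m\mu\varepsilon$,
\[
q(f)+\mu\sum_i\xi_i\ \geqslant\ m\|\bm u\|_2^2+\mu\sum_i(\xi_i+\varepsilon)\ \geqslant\ m\|\bm u^*\|_2^2+\mu\sum_i\xi_i^* .
\]
The right side is the objective value of the feasible point $(\mathbf 0,\bm u^*,d^*,\bm\xi^*)$.
\end{proof}

\subsection{Vanishing Slack in the Quadratically Separable Case}

The rescaling step also proves \cite[Theorem 4.5]{MGHL}. That theorem assumes that $\sum_i\|\W\xs+\bm b\|_2^2$ is a positive definite form in $(\W,\bm b)$, that is,
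\begin{equation}\tag{A}\label{A}
\W\xs+\bm b=\bm 0\ \text{ for all } i\quad\Longrightarrow\quad \W=\mathbf 0,\ \bm b=\bm 0 .
\end{equation}
This holds whenever the samples affinely span $\R^n$, because an affine map that vanishes on a set vanishes on its affine hull. We need \eqref{A} only for uniqueness.

\begin{theorem}[Vanishing Slack]\label{thm:slack}
Let $\mathcal D$ be quadratically separable. Then \eqref{Q} attains its optimal value $q^*$. For $\mu>2q^*$, the solutions of \eqref{SQ} are exactly the pairs $(f,\bm 0)$ in which $f$ solves \eqref{Q}. Under \eqref{A} there is only one such pair.
\end{theorem}

\begin{proof}
A large multiple of a separating function is feasible for \eqref{Q}. On the feasible set, a bound on $q$ bounds $\W$, then $\bm b$, and then $c$, by one constraint from each class. So the minimum is attained by compactness.

Let $(f,\bm\xi)$ be feasible for \eqref{SQ}, and put $\varepsilon=\max_i\xi_i$. If $\varepsilon<1$, then $f/(1-\varepsilon)$ is feasible for \eqref{Q}, so $q^*\leqslant q(f/(1-\varepsilon))\leqslant q(f)/(1-\varepsilon)^2$. Thus $q(f)\geqslant(1-2\varepsilon)q^*$, which is trivially true for $\varepsilon\geqslant1$ as well. Therefore
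\[
q(f)+\mu\sum_i\xi_i\geqslant q^*+(\mu-2q^*)\varepsilon .
\]
The value $q^*$ is attained with $\bm\xi=\bm 0$, so the solutions are as described.

Finally, let $f$ and $g$ solve \eqref{Q}. Their midpoint $h$ is feasible, so strict convexity of $\|\cdot\|_2^2$ forces $\nabla f(\xs)=\nabla g(\xs)$ for all $i$. By \eqref{A}, $g=f+t$ for a constant $t$. With $s=1+|t|/2$ we have $\ys h(\xs)\geqslant s$ for all $i$, and hence $q^*\leqslant q(h/s)\leqslant q^*/s$. Since $q$ vanishes only on constants, which are infeasible, $q^*>0$. Thus $t=0$.
\end{proof}

\section{Examples on the Behavior of L1-QSSVM and L1-SQSSVM}\label{sec:examples}

The first example shows that the threshold of Theorem~\ref{thm:main} can be attained.

\begin{example}[Sharpness]\label{ex:sharp}
Take the positive samples $(1,1,\frac12)$, $(1,-1,1)$ and the negative samples $(-1,1,-\frac12)$, $(-1,-1,-1)$. Then $m=4$, $\xb=\bm 0$ and $R=1$. Adding the \eqref{SVM} constraints of the first sample in each class gives $2u_1+u_3\geqslant2$. The shortest such vector is $\bm u^*=(\frac45,0,\frac25)$, and it is feasible with $d^*=0$. Hence it is optimal, and $\lambda_0=\frac{32}5$. Consider
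\[
f_t(\bm x)=(1-t)\,{\bm u^*}^T\bm x+t\,x_1x_2,\qquad 0\leqslant t\leqslant\tfrac1{11}.
\]
The value $\ys f_t(\xs)$ is $1$ at the first sample of each class and $(6-11t)/5\geqslant1$ at the second. So $f_t$ is feasible, and
\[
q(f_t)=\tfrac{16}5(1-t)^2+8t^2+\lambda t=q(f_0)+(\lambda-\lambda_0)t+\tfrac{56}5t^2 .
\]
For every $\lambda<\lambda_0$, a small $t>0$ improves on the SVM solution $f_0$.
\end{example}

The other two examples explain where our statements depart from the corollaries in \cite{MGHL}.

\begin{example}[Matching the slack penalties]\label{ex:soft}
In \cite{MGHL} the same symbol denotes the slack penalty of both soft margin models. The equivalence can fail if they are given the same value. Take $n=1$, samples $\pm1$ with labels $\pm1$, and $C=\mu=1$. The objective of \eqref{SSVM} is at least $\frac12u^2+2\max(0,1-u)\geqslant\frac12$, so $u^*=1$, $d^*=0$, $\bm\xi^*=\bm 0$ is optimal. In \eqref{SQ} this point has value $2$. But $f(x)=x/2$ with $\xi_1=\xi_2=\frac12$ has value $\frac32$, whatever $\lambda$ is.
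\end{example}

\begin{example}[Nonzero sparsity patterns]\label{ex:sparse}
According to \cite[Corollary 4.6.2]{MGHL}, large penalties also recover a sparse generating Hessian for almost every data set. This requires further hypotheses. In $\R^2$, take a negative sample $\bm p$ within $0.1$ of the origin and a positive sample within $0.1$ of each of the four points $(\pm1,\pm2)$, all in the maximum norm. These data sets form a set of positive measure. Each is separated by $4(x_1-p_1)^2-1$, whose Hessian is $\operatorname{diag}(8,0)$.

The positive samples lie in the four open quadrants around $\bm p$, so $\bm p$ is a convex combination $\sum_i\theta_i\xs$ of them. If $f$ is feasible for \eqref{Q} and $\W=\operatorname{diag}(w,0)$, then
\[
2\leqslant\sum_i\theta_if(\xs)-f(\bm p)=\frac w2\sum_i\theta_i\big(x^{(i)}_1-p_1\big)^2\leqslant0.72\,|w|,
\]
and so $q(f)>2.7\lambda$. On the other hand, $g(\bm x)=(x_2-p_2)^2-1$ is feasible and $q(g)\leqslant78+2\lambda$. Thus for $\lambda\geqslant120$ no solution of \eqref{Q} has the generating sparsity pattern. By Theorem~\ref{thm:slack}, the same is true of \eqref{SQ} when $\mu>2q^*$.
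\end{example}

\section{Conclusion}

Passing to the tangent plane at the sample mean does not increase the gradient term of the objective, and it loses at most $R^2|\W|_1$ in each constraint. Once $\lambda\geqslant\lambda_0$, the $\ell_1$ norm penalty pays for this loss. Table~\ref{tab} collects the resulting thresholds.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Data set & Condition & Conclusion\\ \hline\hline
Linearly separable & $\lambda\geqslant2mR^2\|\bm u^*\|_2^2$ & The SVM solution solves L1-QSSVM\\ \hline
Quadratically separable & $\mu>2q^*$ & L1-SQSSVM solutions have $\bm\xi=\bm 0$\\ \hline
Arbitrary & $\lambda\geqslant m\mu R^2$, $C=\mu/(2m)$ & SSVM solutions solve L1-SQSSVM\\ \hline
\end{tabular}
\caption{Thresholds proved in Section~\ref{sec:theory}.}\label{tab}
\end{table}

\appendix
\section{Comparison with the Earlier Conditions on $\lambda$}\label{app}

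\paragraph{The explicit bound.}
Let $\X$ be the matrix whose rows are the samples, and put $\rho=\max_i\|\xs\|_\infty$. Let $(\bar{\bm u},\bar d)$ satisfy $\delta:=\min_i\ys(\bar{\bm u}^T\xs+\bar d)-1>0$. The bound stated after Theorem 4.6 of \cite{MGHL} is $\lambda\geqslant\Lambda$, where
\[
\Lambda=\frac{m\|\bar{\bm u}\|_2^2}{2\delta}\Big(\|\X\|_2\max_i\|\xs\|_2+\rho^2\Big).
\]
We show that $\lambda_0\leqslant\Lambda$. Since $(\bar{\bm u},\bar d)/(1+\delta)$ is feasible for \eqref{SVM}, we have $\|\bar{\bm u}\|_2^2\geqslant(1+\delta)^2\|\bm u^*\|_2^2\geqslant4\delta\|\bm u^*\|_2^2$. So it suffices to prove $R^2-\rho^2\leqslant\rho\|\X\|_2$, and we may assume $R>\rho$.

Choose a column $\bm v$ of $\X$, with mean $\bar v$, and an index $i$ such that $|v_i-\bar v|=R$. Then $|\bar v|\geqslant R-\rho$ and $R=\frac1m|\sum_{k\ne i}(v_i-v_k)|\leqslant(2-2/m)\rho$. In particular $R\geqslant2(R-\rho)$, and so
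\[
\|\X\|_2^2\geqslant\|\bm v\|_2^2=\sum_k(v_k-\bar v)^2+m\bar v^2\geqslant R^2+m(R-\rho)^2\geqslant(m+4)(R-\rho)^2 .
\]
Also $R+\rho\leqslant(3-2/m)\rho\leqslant\sqrt{m+4}\,\rho$. The last step is clear for $m\geqslant5$ and is checked directly for $m=2,3,4$. Multiplying the two estimates gives $(R-\rho)(R+\rho)\leqslant\rho\|\X\|_2$.

\paragraph{The condition involving multipliers.}
The proof in \cite{MGHL} passes through a condition that depends on multipliers of \eqref{SVM} and may allow $\lambda<\lambda_0$ on particular data. The tangent plane recovers it too. Suppose we are given KKT multipliers $\beta_i\geqslant0$, so that
\[
\bm u^*=\sum_i\beta_i\ys\xs,\qquad\sum_i\beta_i\ys=0,\qquad\sum_i\beta_i=\sum_i\beta_i\ys({\bm u^*}^T\xs+d^*)=\|\bm u^*\|_2^2 .
\]
Written without vectorization, the condition is that $2m|E(\W)|\leqslant\lambda|\W|_1$ for all $\W\in\mathbb S_n$, where
\[
E(\W)=\tfrac12\sum_i\beta_i\ys(\xs)^T\W\xs-{\bm u^*}^T\W\xb=\sum_i\beta_i\ys\big(f(\xs)-\ell(\xs)\big).
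\]
For feasible $f$ we have $\bm u^T\bm u^*=\sum_i\beta_i\ys\ell(\xs)\geqslant\|\bm u^*\|_2^2-E(\W)$. Hence
\[
\|\bm u\|_2^2\geqslant2\bm u^T\bm u^*-\|\bm u^*\|_2^2\geqslant\|\bm u^*\|_2^2-2E(\W),
\]
and \eqref{eq:tangent} gives $q(f)\geqslant m\|\bm u^*\|_2^2$ under that condition.

\begin{thebibliography}{99}

\bibitem{Burke} J.~V. Burke. An exact penalization viewpoint of constrained optimization. \emph{SIAM Journal on Control and Optimization}, 29(4):968--998, 1991.

\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{CV} C.~Cortes and V.~Vapnik. Support-vector networks. \emph{Machine Learning}, 20(3):273--297, 1995.

\bibitem{Dagher} I.~Dagher. Quadratic kernel-free non-linear support vector machine. \emph{Journal of Global Optimization}, 41(1):15--30, 2008.

\bibitem{Dolgopolik} M.~V. Dolgopolik. A unifying theory of exactness of linear penalty functions. arXiv:1802.00404.

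\bibitem{KL} S.~S. Keerthi and C.-J. Lin. Asymptotic behaviors of support vector machines with Gaussian kernel. \emph{Neural Computation}, 15(7):1667--1689, 2003.

\bibitem{Lin} C.-J. Lin. Formulations of support vector machines: a note from an optimization point of view. \emph{Neural Computation}, 13(2):307--317, 2001.

\bibitem{Luo} J.~Luo, S.-C. Fang, Z.~Deng and X.~Guo. Soft quadratic surface support vector machine for binary classification. \emph{Asia-Pacific Journal of Operational Research}, 33(6):1650046, 2016.

\bibitem{MMHG} H.~Moosaei, A.~Mousavi, M.~Hlad\'ik and Z.~Gao. Sparse L1-norm quadratic surface support vector machine with Universum data. \emph{Soft Computing}, 27(9):5567--5586, 2023. Preprint version: arXiv:2104.01331.

\bibitem{MGHL} A.~Mousavi, Z.~Gao, L.~Han and A.~Lim. Quadratic surface support vector machine with L1 norm regularization. arXiv:1908.08616, 2019.

\bibitem{MZG} A.~Mousavi, R.~Zandvakili and Z.~Gao. $\ell_0$-regularized quadratic surface support vector machines. arXiv:2501.11268, 2025.

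\bibitem{Zangwill} W.~I. Zangwill. Non-linear programming via penalty functions. \emph{Management Science}, 13(5):344--358, 1967.

\end{thebibliography}

\end{document}
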